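# The Roots behind Marginal Quasi-$R^2$: Number and Location in Log-Link Mixed Models with Uniform Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal quasi-$R^2$ of Qin et al. (2026) is evaluated at a root of a quasi-score equation. They show that the population root is globally unique and the sample root locally unique. We determine how far this local theory extends for log-link random-intercept models with working variance proportional to $m^p$, $p\notin[1,2]$. We assume $n$ observations in clusters of fixed size and a fixed number $d$ of covariates drawn uniformly from a convex body. Our density and moment conditions cover correctly specified inverse Gaussian ($p=3$) and Gaussian ($p=0$) responses. For $d\ge2$, the number of sample roots has the same order as the expected number of vertices of the convex hull of the covariates. So does the number of roots that attract iteratively reweighted least squares. This order is $(\log n)^{d-1}$ on a polytope and $n^{(d-1)/(d+1)}$ on a ball. If also $p>2$, the quasi-$R^2$ values at the attracting roots become dense in $[0,1]$, whatever the population value. The extra roots are remote. With probability tending to one, a ball of slopes with diverging radius $o(n^{1/d})$ contains exactly one root, and on polytopes this radius is sharp.

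**Keywords:** coefficient of determination; quasi-likelihood; multiple roots; random polytopes; generalized linear mixed models

## 1 Introduction

Measures of explained variation for generalized linear mixed models (GLMMs) are functions of a fitted model, so they inherit any ambiguity in the fit. Qin et al. (2026) integrate out the random effects, solve a quasi-score equation by iteratively reweighted least squares (IRLS), and obtain a marginal quasi-$R^2$ from a Pythagorean decomposition. Two parts of their theory are global. The population equation has exactly one root (their Proposition 1), and the decomposition is exact at every convergence point of IRLS (their Section 3.3). The sampling theory is local: with $M$ clusters, their Lemma A.2 gives uniqueness in a ball of radius of order $M^{-1/2}$. If that lemma could be made global, quasi-$R^2$ would be defined without reference to a starting value.

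Multiple roots of estimating equations have a long history, reviewed by Small et al. (2000). Three lines of work bear on the present question. First, uniqueness is known under concavity (Wedderburn, 1976), and on bounded parameter sets the critical points of a smooth empirical risk match the nondegenerate critical points of the population risk (Mei et al., 2018). Neither result controls a nonconcave quasi-likelihood on the whole parameter space. Second, non-uniqueness is known for specially constructed data (Auer et al., 1996) and with positive probability at a given sample size (Demidenko, 2000). The closest asymptotic result is that of Reeds (1985), who showed that the number of extra local maxima of the Cauchy location likelihood has a Poisson limit. Third, recent work counts critical points when the dimension grows with the sample size (Maillard et al., 2026; Montanari & Saeed, 2026) or when the loss is nonsmooth (Wang et al., 2026). To our knowledge, the order of the number of roots has not been determined for a correctly specified, nonconcave generalized linear model of fixed dimension.

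We determine this order for the log link with power variance, under a uniform design on a convex body. With two or more covariates, the number of roots diverges at the same rate as the number of vertices of the design's convex hull. The reason is that a steep fit can place almost all working weight on a few observations near the boundary. Each small boundary cap then acts as a separate data set and, with probability bounded away from zero, supports its own root. For $p>2$, including the inverse Gaussian family, that root can have a quasi-$R^2$ in any prescribed interval. The matching upper bound requires counting all roots of a random exponential system on an unbounded domain. We also enlarge the radius of uniqueness from order $M^{-1/2}$ to $o(M^{1/d})$, and show that it cannot be enlarged further on polytopes.

Section 2 defines the roots and settles the concave families. Section 3 states the conditions and theorems, Section 4 gives two examples, and Section 5 discusses consequences and limitations. All proofs are in Appendix A.

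## 2 Roots of the Marginalized Quasi-GLM

### 2.1 Convergence Points and Their $R^2$

Let $x_i\in\mathbb R^d$, $\tilde x_i=(1,x_i^T)^T$ and $\eta_i=\tilde x_i^T\beta$. The *slope* of $\beta$ is the vector of its last $d$ coordinates. Let $m_i$ be the marginal mean as a function of $\eta_i$, with the first-stage variance estimates held fixed, and let $m_i'$ be its derivative. The quasi-score and working weights of Qin et al. (2026) are

$$
U(\beta)=\sum_{i=1}^n\tilde x_i\,\frac{m_i'\,(y_i-m_i)}{V(m_i)},\qquad w_i=\frac{(m_i')^2}{V(m_i)} .
$$

IRLS iterates the map $\beta\mapsto\beta+(\sum_iw_i\tilde x_i\tilde x_i^T)^{-1}U(\beta)$. We call a root of $U$ *attracting* if the derivative of this map there has spectral radius below one. IRLS converges to such a root from an open set of starting values, and the root is a strict local maximum of the quasi-likelihood.

At any root, with $\bar\eta_w$ the weighted mean of the $\eta_i$,

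$$
\hat R^2=\frac{\mathrm{SSR}}{\mathrm{SSR}+\mathrm{SSE}},\qquad
\mathrm{SSR}=\sum_iw_i(\eta_i-\bar\eta_w)^2,\qquad
\mathrm{SSE}=\sum_i\frac{(y_i-m_i)^2}{V(m_i)} .
$$

For eight of the nine family–link pairs in Table 1 of Qin et al., the concavity argument of Wedderburn (1976) survives marginalization.

**Proposition 1 (Global uniqueness).** *Suppose the design matrix has full column rank and the responses lie in the support of the family. Then $U$ has at most one root for the following models: Gaussian with identity link; Poisson, gamma, negative binomial and Tweedie ($1<p<2$) with log link; binomial with logit or probit link; and beta with logit link.*

### 2.2 The Log Link with Power Variance

The remaining pair is the inverse Gaussian family with log link. It is the case $p=3$ of the working variance $V(m)=\phi m^p$, and we treat all $p\notin[1,2]$ together. With a random intercept, the quasi-score equation is

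$$
\sum_{i=1}^n\tilde x_i\,m_i^{1-p}(y_i-m_i)=0,\qquad m_i=\exp(\tilde x_i^T\beta+\hat\sigma^2/2). \tag{1}
$$

The estimate $\hat\sigma^2$ only translates the intercept, and $\hat\phi$ cancels. Hence the number of roots, their slopes, their stability and their $\hat R^2$ values do not depend on the first stage.

## 3 Asymptotic Theory

### 3.1 Regularity Conditions

Fix $d\ge1$ and $p\notin[1,2]$.

**(A1) Design.** There are $M$ clusters of fixed size $n_0\ge1$, and $n=n_0M\to\infty$. The $x_i$ are independent and uniform on a convex body $K\subset\mathbb R^d$. They are independent of the i.i.d. random intercepts $u_j\sim N(0,\sigma^2)$, where $\sigma\ge0$.

**(A2) Responses.** Given the covariates and random intercepts, the $y_i$ are independent with densities $f(\cdot\mid\mu_i)$ and means $\mu_i=\exp(\tilde x_i^T\beta_0+u_{j(i)})$. The function $f$ is continuous and positive on $(0,\infty)^2$. If $p>2$, the responses are positive.

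**(A3) Moments.** For each $k\ge1$ there is a constant $C_k$ such that

$$
\sup_yf(y\mid\mu)+\int|y|^kf(y\mid\mu)\,dy\le C_k(\mu+1/\mu)^{C_k}.
$$

Gaussian responses satisfy (A2) and (A3) with $p=0$, and inverse Gaussian responses satisfy them with $p=3$. In the latter case the moments are polynomials in $\mu$. The density is at most $C\mu^{-3/2}$ for $y\ge\mu/2$, and at most $Cy^{-3/2}e^{-1/(8\phi y)}$ otherwise.

Probabilities refer jointly to the design and the responses. By Markov's inequality, the high-probability statements also hold conditionally on the design, outside a set of designs of vanishing probability. They therefore cover a design that is drawn once and then held fixed.

### 3.2 Asymptotic Properties

Let $H_n$ be the expected number of vertices of the convex hull of $x_1,\dots,x_n$. For every convex body,

$$
c(\log n)^{d-1}\le H_n\le Cn^{(d-1)/(d+1)} . \tag{2}
$$

Polytopes attain the lower order and balls attain the upper order (Bárány & Larman, 1988; Bárány, 1989).

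**Theorem 1 (Number of roots).** *Under (A1)–(A3), there are constants $c,C>0$ such that the following hold.*

*(a) For all large $n$, the expected number of roots of (1) in $\mathbb R^{d+1}$ is at most $CH_n$.*

*(b) If $d\ge2$, then with probability tending to one, (1) has at least $cH_n$ attracting roots.*

Each of these roots carries an exact Pythagorean decomposition. The next theorem shows that this places no restriction on the reported value.

**Theorem 2 (Range of quasi-$R^2$).** *Assume (A1)–(A3), $d\ge2$ and $p>2$. For every nonempty open interval $J\subset(0,1)$ there is $c_J>0$ such that, with probability tending to one, at least $c_JH_n$ attracting roots have $\hat R^2\in J$. In particular, the set of $\hat R^2$ values at attracting roots converges to $[0,1]$ in Hausdorff distance, in probability.*

**Theorem 3 (Radius of uniqueness).** *Assume (A1)–(A3).*

*(a) For every $k\ge1$ there is $C_k$ such that, for all $r\ge|\beta_0|+1$,*

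$$
\Pr(\text{exactly one root has slope of norm at most }r)\ge1-C_k(r^d/n)^k .
$$

*The root of smallest slope norm has slope within $O_p(n^{-1/2})$ of the true slope.*

*(b) If $K$ is a polytope, then for every $\kappa>0$,*

$$
\liminf_{n\to\infty}\Pr(\text{at least two roots have slope of norm at most }\kappa n^{1/d})>0 .
$$

## 4 Examples

### 4.1 Inverse Gaussian Responses

The simulations of Qin et al. (2026) use two covariates uniform on a square, a random intercept and clusters of size ten. The eight models they simulate are those of Proposition 1.

With inverse Gaussian responses in the same design, the number of attracting roots is of order $\log M$, and their $\hat R^2$ values fill $[0,1]$. This holds even if both true slopes are zero. For a diverging radius $r_M$, the root with slope norm at most $r_M$ is unique with probability tending to one if and only if $r_M=o(\sqrt M)$. Replacing the square by a disc raises the number of roots to order $M^{1/3}$.

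### 4.2 Exponential Regression

Take $p=0$, $\sigma=0$, $n_0=1$ and Gaussian errors. The roots of (1) are then the critical points of $\sum_i(y_i-e^{\tilde x_i^T\beta})^2$, and attracting roots are strict local minima. For $d\ge2$, the numbers of critical points and of local minima are both of order $H_n$. On a three-dimensional ball this is $\sqrt n$. For $d=1$, the expected number of critical points stays bounded, but the probability of a second one does not tend to zero.

## 5 Discussion

A unique population root and an exact decomposition do not suffice to make quasi-$R^2$ single-valued. Among the models tabulated by Qin et al. (2026), local uniqueness extends to the whole parameter space in all cases but one. In the inverse Gaussian case, under (A1) with $d\ge2$, their consistency theorem cannot be extended to an arbitrary convergence point of IRLS.

These results do not contradict their theorems. The extra roots leave every compact set, and their Lemma A.2(d) shows that IRLS finds the consistent root from a $\sqrt M$-consistent start. The choice of root is nevertheless part of the definition of the estimator. Under our conditions, choosing the root of smallest slope norm is safe by Theorem 3. In the setting of Theorem 2, choosing the root with the largest $\hat R^2$ gives a value tending to one.

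We have determined orders rather than constants, and we have not measured the basins of attraction. The theorems therefore do not say how often a particular implementation reaches an extra root. Random slopes and non-uniform designs are outside their scope.

## Appendix A Derivation

### Notation

Rescale $K$ to have volume one. Put $q=d+1$, and let $B$ be the closed unit ball of $\mathbb R^d$. Constants $c,C>0$ may change from line to line. They may depend on the model and on constants fixed in a statement, but not on $n$, which is taken to be large.

Set

$$
(\varsigma,\alpha,P,Q)=\begin{cases}(1,\ p-2,\ 1,\ y),&p>2,\\(-1,\ 1-p,\ y,\ 1),&p<1.\end{cases}
$$

Then $\alpha>0$ and $Q>0$. We describe a fit by the affine function $t(x)=\varsigma\log m(x)=a+b^Tx$, so that $b$ is its slope up to sign. Define

$$
g(y,t)=Pe^{-\alpha t}-Qe^{-(\alpha+1)t}=-\varsigma\,m^{1-p}(y-m).
$$

Write $t_i=t(x_i)$ and $g_i=g(y_i,t_i)$. Equation (1) says that

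$$
\sum_ih(x_i)\,g_i=0\quad\text{for every affine function }h. \tag{A.1}
$$

Let $t_0(x)=\varsigma\log E[y\mid x]=a_0+b_0^Tx$. Then $E[Q\mid x]=e^{t_0(x)}E[P\mid x]$, and both expectations lie in $[c,C]$. By (A3), each conditional moment of $y$ given $x$ is bounded on $K$, and so is $E[\sup_yf(y\mid\mu)\mid x]$.

A *chart* is an invertible affine map $\xi=Ax$ with $B\subset AK$. Its *intensity* is $\lambda=n/|\det A|$, so each $\xi_i=Ax_i$ has density $\lambda/n$ on $AK$. We write $b^A$ for the slope $b$ expressed in the chart, and drop the superscript when working in a single chart.

In a chart, let $\tilde\xi=(1,\xi^T)^T$ and $t=\theta^T\tilde\xi$ with $\theta=(a,b)$. Define

$$
G(\theta)=\sum_i\tilde\xi_ig_i,\qquad I(\theta)=\sum_im_i^{2-p}\tilde\xi_i\tilde\xi_i^T .
$$

The IRLS map is $\theta\mapsto\theta-I^{-1}G$, and its derivative at a root is $\mathrm{Id}-I^{-1}DG$. Roots, attraction and $\hat R^2$ do not depend on the chart.

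### Results Quoted

**(F1) John's theorem.** Every convex body $D$ has an affine *John map* $A$ with $B\subset AD\subset dB$. If $D'\supset D$ is convex and $\operatorname{vol}D'\le\Lambda\operatorname{vol}D$, then $AD'\subset C\Lambda B$. This follows because the convex hull of $B$ and a point $\xi$ has volume at least $c|\xi|$.

**(F2) Economic cap covering** (Bárány & Larman, 1988; Bárány, 1989; see Theorem 2.5 and Claim 2.6 of Bárány & Reitzner, 2010). A *cap* is the intersection of $K$ with a closed half-space. Let $\omega(\epsilon)$ be the volume of the union of all caps of volume at most $\epsilon$. For $\epsilon\le(2d)^{-2d}$ there are $N\asymp\omega(\epsilon)/\epsilon$ caps $\mathcal C_j$ and pairwise disjoint convex sets $\mathcal C_j'\subset\mathcal C_j$ with

$$
c\epsilon\le\operatorname{vol}\mathcal C_j'\le\operatorname{vol}\mathcal C_j\le C\epsilon,
$$

such that every cap of volume at most $\epsilon$ lies in some $\mathcal C_j$. Moreover, $\omega(s\epsilon)\le Cs^d\omega(\epsilon)$ for $s\ge1$. Finally, $H_n\asymp n\,\omega(1/n)$ (Bárány, 1989).

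**(F3) Milnor (1964).** The common zero set in $\mathbb R^q$ of real polynomials of degree at most $k$ has at most $k(2k-1)^{q-1}$ connected components.

### Proposition 1

**Proof.** It suffices to show that $m_i'(y_i-m_i)/V(m_i)$ is strictly decreasing in $\eta_i$. Full rank then gives $(\beta-\beta')^T\{U(\beta)-U(\beta')\}<0$ for $\beta\ne\beta'$.

This is immediate for the identity link. For the log link the expression is a positive multiple of $ym^{1-p}-m^{2-p}$ with $1\le p\le2$, or of $(y-m)/(1+m/k)$ for the negative binomial. Both decrease strictly in $m$.

For binomial and beta models it is a positive multiple of $y(\log m)'+(1-y)(\log(1-m))'$, with $y\in[0,1]$. Here $m$ is the distribution function of a logistic or normal variable plus an independent normal variable. Hence $\log m$ and $\log(1-m)$ are concave (Prékopa, 1973). They are also analytic and not affine, so their derivatives decrease strictly. ∎

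### Lemma A.1 Caps in a chart

For $b\ne0$, let

$$
\ell_b(x)=b^Tx-\min_{x'\in K}b^Tx',\qquad\mathcal C(b)=\{x\in K:\ell_b(x)\le1\},\qquad v(b)=\operatorname{vol}\mathcal C(b).
$$

Note that $\max_K\ell_b\asymp|b|$ and $v(b)\le C/|b|$.

*Suppose $\mathcal C(b)\ne K$ and $B\subset A\mathcal C(b)\subset R_0B$. Then*

$$
\frac1{2R_0}\le|b^A|\le\frac12,\qquad(b^A)^T\xi\ge\frac{|\xi|}{2R_0}-\frac32\quad\text{on }AK .
$$

**Proof.** Work in the chart. The function $\ell_b$ lies in $[0,1]$ on $B$ and takes both values $0$ and $1$ in $R_0B$. This gives the bounds on $|b^A|$.

Let $z\in AK$ satisfy $\ell_b(z)=0$. If $\xi\in AK$ and $\ell_b(\xi)>1$, then $z+(\xi-z)/\ell_b(\xi)$ lies in the cap. Hence $|\xi|\le R_0+2R_0\ell_b(\xi)$ throughout $AK$. Now use $(b^A)^T\xi=\ell_b(\xi)-\ell_b(0)\ge\ell_b(\xi)-1$. ∎

Given $b_*$ with $v(b_*)<1$, let $A$ be a John map of $\mathcal C(b_*)$. It is a chart of intensity $\lambda\asymp nv(b_*)$. The *cell* centred at $b_*$ is

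$$
\mathcal D(b_*)=\{b:|b^A-b_*^A|\le1/(4d)\}.
$$

By Lemma A.1 with $R_0=d$, every $b$ in the cell satisfies

$$
\frac1{4d}\le|b^A|\le1,\qquad(b^A)^T\xi\ge\frac{|\xi|}{4d}-\frac32\quad\text{on }AK. \tag{A.2}
$$

### Lemma A.2 Covering the slopes

*Let $\epsilon\le(2d)^{-2d}$ and $\mathcal L(\epsilon)=\{b:\epsilon/2<v(b)\le\epsilon\}$.*

*(a) $\mathcal L(\epsilon)$ is covered by at most $C\omega(\epsilon)/\epsilon$ cells centred in $\mathcal L(\epsilon)$.*

*(b) $\mathcal L(\epsilon)\cap rB$ is empty unless $\epsilon r^d\ge c$, and it is covered by at most $C(\epsilon r^d)^d$ such cells.*

**Proof.** (a) Take the caps $\mathcal C_j$ of (F2), with John maps $A_j$. The sets $\mathcal L_j=\{b\in\mathcal L(\epsilon):\mathcal C(b)\subset\mathcal C_j\}$ cover $\mathcal L(\epsilon)$. For $b\in\mathcal L_j$, the set $A_j\mathcal C(b)\subset dB$ has volume at least $c$ and lies in a slab of width $1/|b^{A_j}|$. Hence $|b^{A_j}|\le C$.

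Let $A$ be the chart of a cell centred in $\mathcal L_j$. Then $A^{-1}B\subset A_j^{-1}(dB)$. Comparing the oscillations of a linear function on these two sets gives $|e^A|\le d|e^{A_j}|$ for every slope $e$. A $1/(4d^2)$-net of $\mathcal L_j$ in the chart $A_j$ therefore supplies the centres, and it has bounded size.

(b) Let $b\in\mathcal L(\epsilon)\cap rB$, and let $z\in K$ satisfy $\ell_b(z)=0$. The cap $\mathcal C(b)$ contains $z+(K-z)/\max_K\ell_b$, and hence a ball of radius $c/r$. Thus $\epsilon\ge cr^{-d}$, and by convexity the cap has diameter at most $C\epsilon r^{d-1}$. It follows that $\mathcal D(b)$ contains the Euclidean ball of radius $c/(\epsilon r^{d-1})$ about $b$. A maximal separated subset of $\mathcal L(\epsilon)\cap rB$ at this spacing has at most $C(\epsilon r^d)^d$ points. ∎

### Lemma A.3 Regions in which the sample follows the population

*There is $\epsilon_0\in(0,(2d)^{-2d}]$ such that the following hold for every $k\ge1$.*

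*(a) If $v(b_*)\le\epsilon_0$, the probability that some root has slope in $\mathcal D(b_*)$ is at most $C_k\{nv(b_*)\}^{-k}$.*

*(b) Fix $r_0\ge|b_0|+1$. Except with probability $C_kn^{-k}$, exactly one root has $|b|\le r_0$, and it satisfies $|b-b_0|<1$. For this root, $b-b_0=O_p(n^{-1/2})$.*

**Proof of (a).** We may assume $nv(b_*)\ge1$. Work in the chart of the cell and put $h(\xi)=b^T\xi-t_0(\xi)$. For $l=0,1$ define

$$
S_l=\frac1\lambda\sum_ih(\xi_i)^lP_ie^{-\alpha b^T\xi_i},\qquad S_l'=\frac1\lambda\sum_ih(\xi_i)^lQ_ie^{-(\alpha+1)b^T\xi_i}.
$$

At a root, (A.1) gives $S_l'=e^aS_l$, and so $S_1S_0'-S_0S_1'=0$.

Let $\nu$ be the measure on $AK$ with density $E[P\mid\xi]e^{-\alpha b^T\xi}$. Then $ES_l=\int h^l\,d\nu$ and $ES_l'=\int h^le^{-h}\,d\nu$. These are bounded, by (A.2). Moreover,

$$
\begin{aligned}
ES_1\,ES_0'-ES_0\,ES_1'&=\frac12\iint\{h(\xi)-h(\xi')\}\{e^{-h(\xi')}-e^{-h(\xi)}\}\,d\nu(\xi)\,d\nu(\xi')\\&\ge c|\nabla h|^2 .
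\end{aligned} \tag{A.3}
$$

The inequality follows by restricting the nonnegative integrand to $B\times B$, where $h$ is bounded and the density of $\nu$ is bounded below.

To bound $|\nabla h|$ from below, follow the segment from a minimizer of $\ell_{b_*}$ on $K$ towards a maximizer, stopping when $\ell_{b_*}=1$. Its length in the chart is at most $2d$, so $b^T\xi$ increases along it by at least $1/2$. Its length in the original coordinates is at most $C/\max_K\ell_{b_*}\le C\epsilon_0^{1/d}$. For small $\epsilon_0$, the function $t_0$ therefore changes by at most $1/4$. Hence $|\nabla h|\ge1/(8d)$.

Each summand of the four sums, and its gradient in $b$, is bounded by $C(1+|y_i|)e^{-c|\xi_i|}$. The $k$th moment of this bound is at most $C_k\lambda/n$. By Rosenthal's inequality for the independent clusters, the centred sums and their gradients have $L^k$ norm at most $C_k\lambda^{-1/2}$ at each $b$. For $k>d$, the Sobolev embedding $W^{1,k}\subset L^\infty$ on the cell extends this bound to the suprema of the centred sums over the cell. By (A.3), a root forces one of these suprema to exceed a positive constant. Markov's inequality completes the proof, since $k$ is arbitrary.

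**Proof of (b).** Use the original coordinates and $\lambda=n$. Let $\mathbf S,\mathbf S'$ be the vectors obtained from $S_1,S_1'$ by replacing $h(x_i)$ with $x_i$. Put $\Delta(b)=S_0'\mathbf S-S_0\mathbf S'$. Wherever $S_0>0$, roots correspond one-to-one to zeros of $\Delta$, through $e^a=S_0'/S_0$.

Let $\bar\Delta$ be formed in the same way from the expectations. Then $\bar\Delta(b_0)=0$. The identity in (A.3) gives $(b-b_0)^T\bar\Delta(b)\ge c|b-b_0|^2$ on $r_0B$. Thus $b_0$ is the only zero of $\bar\Delta$, and it is nondegenerate.

Apply the moment argument of (a) with one more derivative. It shows that the $C^1(r_0B)$ norms of $\Delta-\bar\Delta$ and $S_0-ES_0$ are $O(n^{-1/2})$ in every $L^k$. Since $ES_0\ge c$, the claims follow from Markov's inequality and the inverse function theorem. ∎

### Lemma A.4 Counting the roots in a chart

*Fix $R\ge1$, and let $A$ be a chart with $\lambda\ge1/R$. Let $Z$ be the number of roots whose slope in the chart satisfies*

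$$
b^T\xi\ge(1+|b|)(|\xi|/R-R)\quad\text{for all }\xi\in AK. \tag{A.4}
$$

*Then $EZ^2\le C(1+\lambda)^C$.*

The proof counts well-conditioned roots by algebraic approximation and shows that ill-conditioned roots are improbable. This strategy follows Yomdin (1983). The approximation of $e^{-s}$ on a half-line is that of Cody et al. (1969).

**Proof.** It suffices to show that $\Pr(Z>L^C)\le e^{-cL}$ for all $L\ge L_0+\lambda$. The constants do not depend on $L$ or $\lambda$, and the large constant $L_0$ is chosen last. Throughout the proof, "root" means a root satisfying (A.4).

**Step 1: A good event.** Call observation $i$ *near* if $|\xi_i|\le L^2$, and *far* otherwise. Except with probability $e^{-cL}$, the following hold.

- **(E1)** At least $q+1$ observations have $|\xi_i|\le L$, and at most $L^{2d+2}$ are near.
- **(E2)** $\sum_i(1+|y_i|)e^{-\sqrt{|\xi_i|}}\le e^L$.
- **(E3)** Every near observation has $e^{-L}\le|y_i|\le e^L$ and $\sup_yf(y\mid\mu_i)\le e^L$.
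- **(E4)** For every forest with $d$ edges on the near observations, the $d$ edge vectors $\xi_i-\xi_k$ have determinant at least $e^{-L}$ in absolute value.

For (E1), either $AK\subset LB$ or $\operatorname{vol}(AK\cap LB)\ge cL$. The expected number of near observations is at most $CL^{2d+1}$. Binomial tail bounds give both claims. Markov's inequality gives (E2), and (A3) with a union bound gives (E3).

For (E4), parametrize a forest by its edge vectors and one vertex from each component. This change of variables preserves volume. If the determinant is below $e^{-L}$, some edge vector lies within $e^{-L/d}$ of the span of the preceding ones. The expected number of such forests is therefore at most $L^Ce^{-L/d}$.

We work on this event and record two consequences. By (E2), for each fixed $c_1>0$,

$$
\sum_{k\ \mathrm{far}}(1+|\xi_k|)^3(1+|y_k|)e^{-c_1|\xi_k|}\le e^{-c_1L^2/2}. \tag{A.5}
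$$

By (E4), for any set $S$ of $q$ near observations, the matrix with rows $\tilde\xi_i^T$, $i\in S$, has an inverse of norm at most $e^{CL}$. The barycentric coordinates $\pi_i$ with respect to $S$ thus satisfy $|\pi_i(\xi)|\le e^{CL}(1+|\xi|)$. In terms of them, (A.1) is equivalent to

$$
g_i=-\sum_{k\notin S}\pi_i(\xi_k)g_k,\qquad i\in S. \tag{A.6}
$$

**Step 2: Bounds at a root.** Given a root, relabel the observations so that $t_1\le t_2\le\cdots$. If $k$ is far and $|\xi_i|\le L$, then (A.4) gives $t_k-t_i\ge|\xi_k|/(2R)$. By (E1), the first $q+1$ observations are near, and

$$
t_k\ge t_{q+1}+|\xi_k|/(2R)\quad\text{for far }k. \tag{A.7}
$$

Taking $h=1$ in (A.1) and using $Q_k>0$ gives

$$
Q_1e^{-t_1}\le\sum_k|P_k|e^{-\alpha(t_k-t_1)}\le e^{CL}.
$$

Consequently,

$$
t_1\ge-CL,\qquad t_k\ge|\xi_k|/(4R)\quad\text{for far }k. \tag{A.8}
$$

Take $S=\{1,\dots,q\}$. If $t_{q+1}\ge0$, then (A.5)–(A.7) give

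$$
|g_i|\le e^{CL-\alpha t_{q+1}},\qquad i\le q. \tag{A.9}
$$

**Step 3a: For $p<1$, every root has $|b|\le e^{CL}$.** By (E4), it suffices to find a forest with $d$ edges on the near observations such that $t$ changes by at most $CL$ along each edge.

If $t_q\le2L$, the path $1,\dots,q$ will do. Otherwise let $i\le q$ be the first index with $t_i>2L$. By (E3),

$$
|g_i|=e^{-\alpha t_i}|y_i-e^{-t_i}|\ge e^{-\alpha t_i-2L}.
$$

Then (A.9) gives $t_{q+1}-t_i\le CL$. The paths $1,\dots,i-1$ and $i,\dots,q+1$ together have at least $d$ edges, and they supply the forest.

**Step 3b: For $p>2$, all but $L^C$ roots have $t_q\le C_1L$.** Here $C_1$ is a large constant, and the constants $C$ in this step do not depend on it.

Suppose $t_q>C_1L$. Let $T$ be the set of near observations with $t_i\le C_1L/2$. Then $T\subset S$ and $|T|\le d$. By (A.9), for $C_1$ large and $i\in T$,

$$
|1-y_ie^{-t_i}|=e^{\alpha t_i}|g_i|\le\frac1{2(\alpha+1)}. \tag{A.10}
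$$

We claim that $T$ determines the root. Suppose two such roots $\theta,\theta'$ have the same $T$. Along the segment joining them, (A.8) and (A.10) persist, as does $t_k>C_1L/2$ for near $k\notin T$. Now

$$
\partial_tg=e^{-\alpha t}\{(\alpha+1)ye^{-t}-\alpha\}.
$$

On the segment, this is at least $e^{-CL}$ for $i\in T$, because $t_i\le L+1$ there. For $k\notin T$ it lies in $[-\alpha e^{-\alpha t_k},0)$, by (E2) and (E3).

The average of $DG$ over the segment is therefore $\Gamma_+-\Gamma_-$, where

$$
\Gamma_+=\sum_{i\in T}c_i\tilde\xi_i\tilde\xi_i^T\quad(c_i\ge e^{-CL}),\qquad
\Gamma_-=\sum_{k\notin T}c_k\tilde\xi_k\tilde\xi_k^T\quad(c_k>0),
$$

and $\|\Gamma_-\|\le e^{(C-\alpha C_1/2)L}$.

Let $\mathcal V$ be the span of $\{\tilde\xi_i:i\in T\}$. By the inverse bound in Step 1, $\Gamma_+$ is at least $e^{-CL}$ on $\mathcal V$. So $\Gamma_+-\Gamma_-$ is positive definite on $\mathcal V$ when $C_1$ is large. It is negative definite on $\mathcal V^\perp$, since the $\tilde\xi_k$ span $\mathbb R^q$. It is therefore nonsingular. As it annihilates $\theta-\theta'$, we get $\theta=\theta'$.

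There are at most $L^C$ choices of $T$, which proves the assertion. The remaining roots have $|\theta|\le e^{C'L}$ for some constant $C'$, by (A.8) and the inverse bound.

**Step 4: Well-conditioned roots.** Fix a set $S$ of $q$ near observations. Equation (A.6) can be written as $\Psi(\theta)=y_S$, where

$$
\Psi_i(\theta)=m_i-\sum_{k\notin S}\pi_i(\xi_k)(m_k/m_i)^{1-p}(y_k-m_k),\qquad i\in S.
$$

The map $\Psi$ does not involve $y_S$. Each $\Psi_i$ is a linear combination of

$$
m_i,\qquad(m_k/m_i)^{1-p},\qquad m_k(m_k/m_i)^{1-p},
$$

and each of these has the form $e^{-s(\theta)}$ with $s$ linear. Call a term far if it involves a far $k$, and near otherwise.

Let $\Omega_S$ be the set of $\theta$ satisfying

$$
|b|\le e^{C_2L},\qquad a\ge-e^{C_2L},\qquad s\ge-C_2L\ \text{ for near terms},\qquad s\ge|\xi_k|/C_2\ \text{ for far terms}.
$$

This set depends only on the design. For $C_2$ large, every root not counted in Step 3b lies in $\Omega_S$, where $S$ consists of its first $q$ observations. For $p>2$ this follows from (A.8) and $t_q\le C_1L$. For $p<1$ it follows from Step 3a, (A.7), (A.8) and the ordering $t_k\ge t_i$.

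Let $\Omega_S^+$ be the $L^{-3}$-neighbourhood of $\Omega_S$. On it, near terms have $s\ge-C_2L-1$ and far terms have $s\ge|\xi_k|/(2C_2)$. By (A.5), the far terms total at most $e^{-cL^2}$ there, and $\|D\Psi\|+\|D^2\Psi\|\le e^{CL}$.

Let $E_D(s)=\sum_{j\le D}s^j/j!$. Then

$$
0\le1/E_D(s)-e^{-s}\le2e^{-D/6}\qquad(s\ge0).
$$

Indeed, for $s\le D/6$ the difference is at most $s^{D+1}/(D+1)!\le(e/6)^{D+1}$. For larger $s$, use the monotonicity of $1/E_D$.

Take $D=\lceil L^2\rceil$. Delete the far terms of $\Psi$, and replace each near $e^{-s}$ by $e^{C_2L+1}/E_D(s+C_2L+1)$. The result is a rational map $\tilde\Psi$ of degree at most $L^C$. On $\Omega_S^+$ it has no poles and satisfies $|\tilde\Psi-\Psi|\le e^{-cL^2}$.

Put $\gamma=\exp(-L^{3/2})$. Call $\theta\in\Omega_S$ *well-conditioned* if the least singular value of $D\Psi(\theta)$ is at least $\gamma$. At a well-conditioned root $\theta$, and for $|\theta'-\theta|\le2\gamma^2$,

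$$
|\Psi(\theta')-y_S-D\Psi(\theta)(\theta'-\theta)|\le\gamma|\theta'-\theta|/2 .
$$

Hence the closed balls of radius $\gamma^2$ about these roots are disjoint. Also, the map

$$
\theta'\mapsto\theta'-D\Psi(\theta)^{-1}\{\tilde\Psi(\theta')-y_S\}
$$

sends the ball about $\theta$ into its interior. By Brouwer's theorem, $\tilde\Psi=y_S$ has a solution inside the ball, and it has none on the boundary.

Each ball thus contains a whole component of the algebraic set obtained by clearing denominators. By (F3), $\Omega_S$ contains at most $L^C$ well-conditioned roots. There are at most $L^C$ sets $S$.

**Step 5: Ill-conditioned roots.** Fix $S$. Condition on the design, the random intercepts and the responses outside $S$, at values compatible with the good event. Then $\Psi$ and $\Omega_S$ are fixed, the bounds of Step 4 apply, and $y_S$ has density at most $e^{qL}$.

The image under $\Psi$ of the ill-conditioned part of $\Omega_S$ has volume at most the integral of $|\det D\Psi|$ over that part. The region $a\le e^{(C_2+1)L}$ contributes at most $e^{CL}\gamma$.

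For $p>2$ this region contains $\Omega_S$, because $t_i\le C_2L$ for $i\in S$. For $p<1$ and larger $a$, every $m_k$ is at most $e^{-a/2}$, while the ratios $m_k/m_i$ do not depend on $a$. Thus $|\partial_a\Psi|\le e^{CL-a/2}$, and the remaining contribution is also at most $e^{CL}\gamma$.

Summing over $S$, the probability that the good event holds and some $\Omega_S$ contains an ill-conditioned root is at most $e^{CL}\gamma\le e^{-L}$. Together with Steps 1–4, this gives $\Pr(Z>L^C)\le e^{-cL}$. ∎

### Lemma A.5 A root supported by one cap

Requiring a fixed configuration of points in each of many small caps is a standard device for random polytopes (Bárány, 1989). Here the configuration also includes the responses. Write $\xi^{(1)}$ for the first coordinate of $\xi$.

*Fix $R\ge1$ and, if $p>2$, a nonempty open interval $J\subset(0,1)$. Let $A$ be a chart with*

$$
1/R\le\lambda\le R,\qquad\xi^{(1)}\ge|\xi|/R-R\quad\text{on }AK. \tag{A.11}
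$$

*Put $\psi(\xi,y)=(1+y^2)e^{-\alpha|\xi|/(4R)}$. There is a statistic $W_A\in[0,1]$ with the following properties.*

*(i) If $W_A>0$, there is an attracting root whose slope in the chart is within $1/2$ of $e_1$. It places more than half of the total working weight in $A^{-1}B$. If $p>2$, it has $\hat R^2\in J$.*

*(ii) Replacing one cluster changes $W_A$ by at most $C\sum\psi(\xi_i,y_i)$, summed over the old and new observations of that cluster.*

*(iii) $EW_A\ge c$ for all large $n$, uniformly in $A$.*

**Proof.** Choose affinely independent points $z_1,\dots,z_q$ in the interior of $B$, and a number $\tau\in(0,1)$. Consider the $2q$ observations

$$
\bigl(z_l,\ (1\pm\tau)\exp(\varsigma z_l^{(1)})\bigr),\qquad l=1,\dots,q,
$$

and the fit $\theta^*=(0,e_1)$. Both $g$ and $\partial_tg$ are affine in $y$, and at $y=m$ they equal $0$ and $m^{2-p}$. For these data, therefore, $G(\theta^*)=0$ and $DG(\theta^*)=I(\theta^*)$, which is positive definite. The IRLS map has derivative zero at $\theta^*$.

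For these data we also have $\hat R^2=s^2/(s^2+\tau^2)$, where $s^2>0$ is the weighted variance of the $z_l^{(1)}$. Since $s^2$ can be made arbitrarily small, the $z_l$ and $\tau$ can be chosen to put this value in $J$.

For $|\theta-\theta^*|\le1/(2R)$, condition (A.11) gives $t(\xi)\ge|\xi|/(2R)-R-1$. Any further observation thus contributes at most $C\psi(\xi,y)$ to $G$, $DG$ and $I$. When $p>2$, the same bound applies to its contributions to

$$
\sum_im_i^{2-p}t_i,\qquad\sum_im_i^{2-p}t_i^2,\qquad\sum_i(y_i-m_i)^2m_i^{-p}.
$$

Let $O_1,\dots,O_{2q}$ be the balls of radius $\delta$ about the $2q$ observations above. Take $\delta$ small enough that their closures are disjoint and lie in $B\times(0,\infty)$. Let $\mathcal E$ be the event that each $O_l$ contains exactly one observation of the sample. Let $\Sigma$ be the sum of $\psi$ over the observations outside these balls, and set

$$
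W_A=1_{\mathcal E}\,(1-\Sigma/\delta)_+ .
$$

If $W_A>0$, then near $\theta^*$ all the quantities listed above are within $C\delta$ of their values for the $2q$ observations alone. A nondegenerate zero persists under small $C^1$ perturbations, so (i) holds once $\delta$ is small. Property (ii) holds because $\psi\ge c$ on the balls.

For (iii), fix $L\ge1$. Say that a cluster has type $0$ if all its observations have $|\xi|>L$. Say that it has type $l\ge1$ if $|u|\le1$, its first observation lies in $O_l$, and its other observations have $|\xi|>L$. Type $0$ has probability at least $1-CL^d/n$. By (A2), each other type has probability at least $c/n$ for large $n$.

Let $\mathcal F\subset\mathcal E$ be the event that there is one cluster of each type $1,\dots,2q$ and all the others have type $0$. Then

$$
\Pr(\mathcal F)\ge(M-2q)^{2q}(c/n)^{2q}(1-CL^d/n)^M\ge c(L)>0 .
$$

Given $\mathcal F$ and the types, each observation outside the balls has a covariate density of at most $2\lambda/n$, supported on $|\xi|>L$. Its response has bounded conditional second moment. Hence

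$$
E[\Sigma\mid\mathcal F]\le C\int_{|\xi|>L}e^{-\alpha|\xi|/(4R)}\,d\xi\le\delta/2
$$

for a large fixed $L$. It follows that $EW_A\ge\Pr(\mathcal F)/2$. ∎

### Theorem 1(a) Upper bound on the number of roots

**Proof.** Let $b$ lie in a cell with chart $A$, and let $s\ge1$. By (A.2), $s/(4d)\le1+|sb^A|\le2s$, so $sb^A$ satisfies (A.4) for every $R\ge8d$. Lemma A.4 therefore applies to all the slopes $sb$ at once. We divide the slopes into three groups.

*Slopes with $v(b)\le1/n$.* By continuity, each is $sb'$ for some $s\ge1$ and some $b'$ with $v(b')=1/n$. By Lemma A.2(a) and (F2), these $b'$ are covered by $CH_n$ cells, each of intensity of order one. By Lemma A.4, this group contributes at most $CH_n$ expected roots.

*Slopes in $\mathcal L(2^l/n)$, where $l\ge1$ and $2^l/n\le\epsilon_0$.* This layer is covered by at most $C2^{l(d-1)}H_n$ cells, each of intensity of order $2^l$. By the Cauchy–Schwarz inequality and Lemmas A.3(a) and A.4, each cell contains at most $C_k2^{l(C-k)/2}$ expected roots. For $k$ large, the sum over cells and layers is at most $CH_n$.

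*The remaining slopes.* These are zero or have $v(b)>\epsilon_0/2$, so they lie in a fixed ball $r_0B$. In a fixed chart, (A.4) holds for all $b$ once $R$ is large. By Lemma A.4, the total number of roots has second moment at most $Cn^C$. By Lemma A.3(b) and the Cauchy–Schwarz inequality, this group contributes at most $1+o(1)$. ∎

### Theorems 1(b) and 2 Lower bound and range of quasi-$R^2$

**Proof.** Apply (F2) with $\epsilon=1/n$. It gives $N\asymp H_n$ caps, and $N\to\infty$ by (2).

Let $A_j$ be a John map of $\mathcal C_j'$. By (F1), $B\subset A_j\mathcal C_j\subset R_0B$ for a fixed $R_0$. Write $\mathcal C_j=\mathcal C(b_j)$, and rotate the chart so that $b_j^{A_j}$ is a positive multiple of $e_1$. By Lemma A.1, all these charts satisfy (A.11) with a common $R$.

The sets $A_j^{-1}B\subset\mathcal C_j'$ are disjoint. By the statement about weights in Lemma A.5(i), different $j$ yield different roots. The number of attracting roots, with $\hat R^2\in J$ when $p>2$, is therefore at least $W=\sum_jW_{A_j}$. Since $EW\ge cN$, it suffices to show that $\operatorname{Var}W=o(N^2)$.

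The Efron–Stein inequality over clusters and Lemma A.5(ii) give

$$
\operatorname{Var}W\le C\sum_{j,k}\rho_{jk},\qquad\rho_{jk}=n\int_Ke^{-c|A_jx|-c|A_kx|}\,dx\le C .
$$

Fix $\delta>0$. Put $D_j=A_j^{-1}(LB)$, with $L\ge1$ so large that the complement of $D_j\cap D_k$ contributes at most $\delta/2$ to each $\rho_{jk}$. If $\rho_{jk}>\delta$, then

$$
\operatorname{vol}(D_j\cap D_k)\ge\delta/(2n)\ge c(\delta)\operatorname{vol}D_k .
$$

By (F1), $D_k$ then lies in a bounded dilate of an ellipsoid contained in $D_j$. Hence $A_k^{-1}B\subset A_j^{-1}(C(\delta)B)$. The sets $A_k^{-1}B$ are disjoint and have volume of order $1/n$. So for each $j$, at most $C'(\delta)$ indices $k$ have $\rho_{jk}>\delta$.

It follows that $\operatorname{Var}W\le C\{C'(\delta)N+\delta N^2\}$. Since $\delta$ is arbitrary, Chebyshev's inequality gives $\Pr(W\ge cN/2)\to1$. The Hausdorff convergence follows by applying this to the interiors of the intervals of a fine partition of $[0,1]$. ∎

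### Theorem 3 Radius of uniqueness

**Proof.** (a) We may assume $r^d\le n$ and $k>d$. The slopes with $v(b)>\epsilon_0$ lie in a fixed ball, to which Lemma A.3(b) applies. It supplies one root, within $O_p(n^{-1/2})$ of the true slope.

The other slopes lie in the layers $\mathcal L(\epsilon)$ with $\epsilon=2^{-l}\epsilon_0$, $l\ge0$. By Lemmas A.2(b) and A.3(a), the probability that these layers contain a root with $|b|\le r$ is at most

$$
\sum_{\epsilon:\ \epsilon r^d\ge c}C_k(\epsilon r^d)^d(n\epsilon)^{-k}
=C_k\Bigl(\frac{r^d}n\Bigr)^k\sum_{\epsilon:\ \epsilon r^d\ge c}(\epsilon r^d)^{d-k}
\le C_k'\Bigl(\frac{r^d}n\Bigr)^k .
$$

(b) Let $z$ be a vertex of $K$. Choose $b_1$ so that $\ell_{b_1}$ vanishes on $K$ only at $z$, and so large that $\mathcal C(b_1)$ contains no other vertex. For $s\ge1$, the cap $\mathcal C(sb_1)$ equals $z+(\mathcal C(b_1)-z)/s$.

Let $A_1$ be a John map of $\mathcal C(b_1)$, rotated as in the preceding proof. For a constant $\Lambda$, put $s=n^{1/d}/\Lambda$ and $Ax=A_1(z+s(x-z))$. This chart has intensity of order $\Lambda^d$. By Lemma A.1, it satisfies (A.11) with $R$ depending on $\Lambda$ but not on $n$.

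By Lemma A.5, with probability at least $c(\Lambda)>0$ there is a root whose slope in this chart has norm in $[1/2,3/2]$. In the original coordinates its slope norm lies in $[cs,Cs]$, where $c$ and $C$ do not depend on $\Lambda$. Choose $\Lambda\ge C/\kappa$. With probability tending to one, the root of part (a) also exists and is different from this one. ∎
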